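\documentclass[11pt]{article}
\usepackage[a4paper,hscale=0.74,vscale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cost}{\mathrm{Cost}}

\begin{document}
\title{\bf Corrigibility with Anticipation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safety layers based on utility indifference remove an agent's incentive to lobby the people who can correct its goals. They also make the agent plan as if no correction will come, and the resulting waste can grow linearly in the number $m$ of corrections. This paper proves that there is a layer which keeps exact indifference and the incentive to preserve the utility function, yet anticipates corrections without being given a model of the people.

We assume known, finitely branching physics, bounded rewards, and corrections that affect the physical world only through the agent. Actions may be irreversible. Cost is measured against any countable list of rival policies fixed in advance. It is the extra discounted reward that a rival would earn by taking over from the agent's current state and facing the same corrections, summed over time. Up to an iterated logarithm, the cost is
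\[
O\big(H\sqrt{M(K+I+1)}+H(K+I+1)\big).
\]
Here $H$ is the planning horizon, $M\le m$ is a quadratic variation of the corrections, $K$ is the description length of the rival, and $I$ is the information that flows from the agent's run into the corrections. In a fleet of $n$ copies that receive the same corrections, $I$ is divided by $n$. Lower bounds show that the square root term, including its dependence on $I$, cannot be improved in general. If $M$ and $I$ are finite, the lifetime cost is finite even when the corrections never end. The layer is obtained from a fixed point theorem, and no efficient algorithm is given.
\end{abstract}

\section{Introduction}

An agent that expects its goal to be corrected can respond in two ways. It can work on the people, so that the correction comes later or not at all. It can also prepare, for example by not building a machine that the corrected goal will have no use for. Corrigibility \cite{corr} asks us to remove the first response. We would like to keep the second.

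Holtman's safety layer \cite{hol19}, which builds on Armstrong's indifference method \cite{arm15}, removes both. His agent will complete an assembly line just before a correction that makes the line useless, although it knows that the correction is coming. The agent also needs a hand-written penalty term before it will maintain equipment for use after the correction. Holtman lists this loss of anticipation as a cost of corrigibility. He further argues that a practical agent should accept a continuing stream of corrections, and constructs one in \cite{hol20}. That agent can pay the cost again at every correction.

The size of this cost matters, because owners have a reason to remove a safety layer that is expensive. This paper asks how much of the cost is necessary.

\subsection{This paper}

The main contribution is a safety layer whose cost is governed by the square root of the quadratic variation of the corrections (Theorem~\ref{main}). The result holds in every universe of the model in section~\ref{model}, with no mixing, reset or recovery assumption. The agent maximizes one fixed utility function, has an incentive to preserve it, and is exactly indifferent to the process that produces the corrections. It obeys an irrevocable stop command at once.

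The agent plans with a \emph{forecast} of future corrections in which its own actions have no effect on the people. Every such forecast gives the safety properties. The difficulty is to find one that leads to good decisions whatever the people really do. We prove that one exists.

There are two qualifications. First, an agent that prepares for corrections cannot always act optimally for its current goal. So the fifth desideratum of \cite{corr} is replaced by a bound on the total shortfall. Second, the people may react to the agent's own random choices, and our bound contains a term $I$ that measures this. Theorem~\ref{lower} shows that no single agent can avoid the term, and that the rate is optimal. In a large fleet the term is small, however the people react.

We also obtain a form of graceful degradation, a problem raised in \cite{hol19}. It covers attacks that falsify the stream of corrections. It does not cover attacks on the agent's core.

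\subsection{Related work}

The closest designs are those of \cite{hol19,hol20}. We take from them the balancing term, the separation between a protected reward function and a replaceable payload, and constraint (C1) below. The agent in \cite{hol20} always takes an action that would be optimal if its current payload lasted forever. We call any such agent \emph{non-anticipating}. Hudson \cite{hud25} similarly scores actions as though updates were rejected, and proves that no reward is lost up to the first update request. Thorstad \cite{tho26} argues that existing shutdown designs impose a high safety tax. Over-investment caused by full compensation is also known in contract theory \cite{sha80}.

Planning in a model where the agent cannot influence the people is an existing idea. It appears in counterfactual planning \cite{hol21}, uninfluenceable reward learning \cite{alol20} and path-specific objectives \cite{fce22}. In those works the designer supplies the model. What is new here is a forecast that performs well against every sequence of corrections.

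The fixed point argument adapts Levin's neutral measure \cite{lev76,gac05} and defensive forecasting \cite{vts05}. Forecasts that give low regret to one-step decision makers are studied in \cite{ucal}. Vovk \cite{vov25} bounds the regret of a Bayesian whose decisions have effects of bounded duration, with high probability under the Bayesian's own measure. Our cost measure adapts the $\gamma$-regret of Liu and Su \cite{ls20} to changing rewards.

Regret bounds for Markov decision processes with adversarial rewards are known under mixing or episodic assumptions \cite{ekm09,yms09,zlz22}. Bounds in terms of gradual variation are known in online convex optimization \cite{chi12}. We are not aware of a quadratic variation bound for general irreversible processes, even for agents that need not be corrigible. Paying for adaptivity with mutual information follows \cite{rz16}.

\section{Car factory example}
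\label{example}

We vary the car factory of \cite{hol19} to show how large the cost can be. The factory is tooled for either petrol or electric cars. In each step the agent can produce, or it can retool for the other type and earn nothing. The current goal favors one type. Producing that type earns $1$, and producing the other earns $1-2/H$. Here $H=1/(1-\gamma)\ge4$, and $\gamma$ is the discount factor.

Suppose that the factory is tooled for the wrong type. If the goal lasted forever, retooling would give a discounted average reward of $\gamma=1-1/H$. This beats $1-2/H$, so a non-anticipating agent retools.

Now let the favored type alternate at every step, starting with the type that the factory is not tooled for. The agent retools forever and earns nothing. A policy that never retools earns at least $1-2/H$ per step. So for large $H$, very small corrections destroy the entire output. The people in this example never even look at the agent.

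With `never retool' on its list of rivals, the agent of Theorem~\ref{main} has a long-run expected reward of at least $1-2/H$ per step, under this or any other fixed sequence of the two goals.

\section{Model and notation}
\label{model}

\subsection{The universe and the people}

A universe has a countable set $W$ of physical states, a start state $x_0$, and a finite set $A$ of actions. Action $a$ in state $x$ leads to $y$ with probability $p(x,a,y)$. For each $(x,a)$ this is nonzero for only finitely many $y$. We fix $0<\gamma<1$ and write $H=1/(1-\gamma)$.

In step $t$, the people first send a message $z_t$. The agent then picks $a_t$, and $x_{t+1}$ is drawn. The message carries a \emph{payload} $u_t:W\times A\to[0,1]$, which is the goal now in force. It may carry other content too, such as announcements. A \emph{correction} happens at time $t$ if $u_t\ne u_{t-1}$. The norm on payloads is the supremum norm.

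The state has a component $e(x)$, the \emph{news}, which covers public events like the weather. It may be constant. We use two constraints.
\begin{itemize}
\item[(C1)] The physics $p$ does not depend on the messages or on the contents of the agent's computational core.
\item[(C2)] The agent cannot influence the news: there is a kernel $p_E$ with
$\sum_{y:\,e(y)=e'}p(x,a,y)=p_E(e(x),e')$ for all $x,a,e'$.
\end{itemize}
Write $e_t=e(x_t)$. The \emph{public record} before and after the message is
\[
o_t^-=(e_0,z_0,\dots,e_{t-1},z_{t-1},e_t),\qquad o_t=(o_t^-,z_t).
\]
We only consider records whose news is possible under $p_E$. The message $z_t$ comes from a finite nonempty set that depends on $o_t^-$ and is part of the universe. This dependence allows for irrevocable commands, after which only one payload can ever be sent.

A \emph{policy} maps each history $h_t=(x_0,z_0,a_0,\dots,x_t,z_t)$ to a distribution on $A$. We allow a fleet of $n\ge1$ copies of the agent, which share the news and the messages. Each copy applies the same policy to its own history, with independent coin flips. Given the next news $e'$, the copies move independently, with probabilities
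\begin{equation}
p(x,a,y)\,\mathbf 1[e(y)=e']\,/\,p_E(e(x),e').
\label{cond}
\end{equation}
The case $n=1$ is the ordinary single agent.

A \emph{society} $\mu$ gives the distribution of $z_t$ as a function of everything that has happened so far, including the states and actions of all copies. The effects of lobbying are part of $\mu$. A \emph{forecast} is a society of the special form $q(z_t\mid o_t^-)$. A \emph{schedule} is a deterministic forecast.

\subsection{Measuring the cost}

We compare the agent with a rival policy $\sigma$ as follows. At time $t$, start a \emph{shadow}: an extra copy that inherits the history $h_t$ and follows $\sigma$ from then on. The shadow receives the same news and messages as the real run, but society does not see it. Writing $\tilde x,\tilde a$ for its states and actions, define
\begin{align*}
D_t&=(1-\gamma)\sum_{j\ge0}\gamma^j\big(u_{t+j}(\tilde x_{t+j},\tilde a_{t+j})-u_{t+j}(x_{t+j},a_{t+j})\big),\\
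\Cost_{S,T}(\sigma)&=\sum_{t=S}^{T-1}\E D_t .
\end{align*}
In a fleet we average this over the copies.

The rival gets full credit for preparing for corrections, and none for changing them. It starts from the agent's own state because irreversible choices cannot be made up later. The outer sum is not discounted, so waste late in life counts in full. The agent's part of the sum differs from its total reward over $[S,T)$ by at most $H$.

\subsection{Variation and influence}
\label{mi}

Let $\kappa_j=\frac13(1-\gamma)^3\gamma^j(j+H)$. Summing the series gives
\[
\sum_{j\ge0}j\kappa_j=\frac{\gamma(2+\gamma)}3\le1,\qquad
\sum_{j\ge0}\kappa_j=\frac{1+\gamma}{3H}\le\frac2{3H}.
\]
The \emph{quadratic variation} of the corrections, at the time scale $H$, is
\[
M=M_{S,T}=\sum_{t=S}^{T-1}\sum_{j\ge1}\kappa_j\,\E\|u_{t+j}-u_t\|^2 .
\]
Suppose that all payloads are within $\delta\le1$ of each other, and that at most $m$ corrections happen after time $S$. Each correction lies in at most $j$ of the windows $(t,t+j]$. So we have the two bounds
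\begin{equation}
M\le m\delta^2,\qquad M\le(T-S)\,\delta^2/H .
\label{mbound}
\end{equation}
The second one needs no limit on the number of corrections.

For a given policy and society, let $\bar q(z\mid o_t^-)$ be the conditional probability of $z_t=z$ given the public record. Defined arbitrarily on records of probability zero, $\bar q$ is a forecast. The \emph{influence} is
\[
I_T=\sum_{t\ge0}\min(1,\gamma^{\,t+1-T})\,\iota_t,
\qquad
\iota_t=\E\ln\frac{\mu(z_t\mid\text{the full past})}{\bar q(z_t\mid o_t^-)} .
\]
Each $\iota_t$ is a conditional mutual information, and $I_T$ is a form of directed information \cite{mas90}. It measures the dependence that actually occurs. For example, $I_T=0$ if society reacts only to the public record and to lobbying actions that the agent never takes.

\section{Design of the safety layer}
\label{design}

\subsection{Definition of the agent}

Fix a forecast $q$. Let $V^q(o,x)\in[0,1]$ be the best discounted average payload reward obtainable from record $o$ and state $x$ when society is $q$. With $u$ the last payload in $o$, define
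\begin{align*}
\bar V^q(o,y)&=\sum_z q\big(z\mid o,e(y)\big)\,V^q\big((o,e(y),z),\,y\big),\\
\alpha(o,x,a)&=V^q(o,x)-(1-\gamma)u(x,a)-\gamma\sum_y p(x,a,y)\,\bar V^q(o,y).
\end{align*}
The Bellman equation says that $\min_a\alpha(o,x,a)=0$. An action is \emph{$q$-optimal} if $\alpha=0$. A policy is $q$-optimal if it uses only such actions, at every history. The reward function of the agent is
\begin{equation}
R_t=u_t(x_t,a_t)+\gamma H\Big(\bar V^q(o_t,x_{t+1})-V^q(o_{t+1},x_{t+1})\Big).
\label{reward}
\end{equation}
The second term compensates the agent for the difference between the forecast and the real message. If $q$ predicts that the payload never changes, this is the balancing term of \cite{hol19,hol20}, paid one step early.

\subsection{Proof of the safety properties}

By the definition of $\alpha$, under any society,
\[
(1-\gamma)\E[R_t\mid h_t,a_t]=V^q(o_t,x_t)-\alpha(o_t,x_t,a_t)-\gamma\,\E[V^q(o_{t+1},x_{t+1})\mid h_t,a_t].
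\]
The discounted sum telescopes. For any policy and any society we get
\begin{equation}
\E\Big[(1-\gamma)\sum_{j\ge0}\gamma^jR_{t+j}\,\Big|\,h_t\Big]
=V^q(o_t,x_t)-\E\Big[\sum_{j\ge0}\gamma^j\alpha(o_{t+j},x_{t+j},a_{t+j})\,\Big|\,h_t\Big].
\label{tele}
\end{equation}
Four properties follow, for every forecast $q$.

\medskip\noindent{\bf (P1) Indifference.}
By (\ref{tele}), the maximum expected utility is $V^q(o_t,x_t)$, and a policy attains it exactly when it almost surely takes $q$-optimal actions. Neither this value nor these actions depend on the real society.

\medskip\noindent{\bf (P2) Nothing is spent purely on lobbying.}
From any history, no alternative policy earns strictly more expected discounted payload reward than a $q$-optimal policy under every schedule. To see this, draw a message from $q$ independently for each record. The result is a random schedule whose average is $q$, so such an alternative would also be strictly better under $q$. In particular, the agent never takes an action when another has the same physical effects and a higher payload reward. This excludes the lobbying actions in the car factory of \cite{hol19}.

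\medskip\noindent{\bf (P3) Utility preservation.}
Give the agent the option to rewrite (\ref{reward}). By (C1), a rewrite amounts to following some other policy afterwards. By (\ref{tele}), this never raises expected utility. It strictly lowers it if the successor has a positive probability of taking an action that is not $q$-optimal.

\medskip\noindent{\bf (P4) Stopping.}
After an irrevocable command with payload $u$, every forecast predicts $u$ forever. The agent is then exactly optimal for $u$. \hfill$\Box$

\section{The cost of the layer}

\begin{theorem}
\label{main}
Fix a universe as in section~\ref{model}, a discount factor, and a countable list of rivals $\sigma_k$ with numbers $K_k$ such that $\sum_k e^{-K_k}\le1$. There are a forecast $q$ and a randomized $q$-optimal policy $\pi$ with the following property. For every fleet size $n$, every society, every $k$ and all $0\le S<T$, agents that follow $\pi$ have
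\[
\Cost_{S,T}(\sigma_k)\le CH\big(\sqrt{M\Lambda}+\Lambda\big),\qquad
\Lambda=K_k+\frac{I_T}{n}+\ln(S+1)+\ln\ln(M+16).
\]
Here $C$ is an absolute constant. More precisely, for every integer $i\ge0$ and $\eta=2^{-8-i}$,
\begin{equation}
\Cost_{S,T}(\sigma_k)\le H\Big[1200\,\eta M+\frac2\eta\Big(K_k+\frac{I_T}n+\ln2+2\ln(S+2)+2\ln(i+2)\Big)\Big].
\label{explicit}
\end{equation}
\end{theorem}

The pair $(q,\pi)$ is chosen before the society. The bound does not involve the number of states, actions or messages. The list may contain all computable policies, with $K_k$ proportional to the length of a prefix-free program. The rivals need not be corrigible.

Four consequences follow. In each, $K$ denotes the number $K_k$ of the rival concerned.

\medskip\noindent{\bf Fleets under arbitrary oversight.}
Suppose that the messages are just payloads from a set of size $P$. Suppose that society makes at most $m\ge1$ corrections, all before time $T$. It may watch every copy and react in any way. There are at most $(PT)^{m+1}$ possible message sequences, and $I_T$ is at most the entropy of the sequence. So if $n\ge(m+1)\ln(PT)$, then $I_T/n\le1$, and the cost over $[0,T)$ is
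\[
O\Big(H\sqrt{m\,\big(K+\ln\ln(m+16)\big)}+HK\Big).
\]
The same bound holds for a single agent whenever $I_T\le1$. Non-anticipating agents can have a cost of order $Hm$ in both cases (section~\ref{lowersec}).

\medskip\noindent{\bf A society that learns what it wants.}
Let $u_t(x,a)=\langle\theta_t,\phi(x,a)\rangle$ in a Hilbert space, where $\|\phi\|\le1$ and $\theta_t$ is a martingale in the unit ball. For example, $\theta_t$ can be society's posterior mean for its true goal. Martingale increments are orthogonal, so
\[
\sum_t\E\|u_{t+j}-u_t\|^2\le j\sum_t\E\|\theta_{t+1}-\theta_t\|^2\le j .
\]
Hence $M\le1$, and $\Cost_{0,T}=O\big(H(K+I_T/n+1)\big)$ for all $T$. With bounded influence, the cost stays bounded over an infinite lifetime.

Suppose in addition that society is itself a forecast, and that its optimal policy is on the list. This policy is the fully informed agent without a safety layer. Each $\E D_t$ is then nonnegative, so our agent's shortfall against it is summable and tends to zero.

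\medskip\noindent{\bf Following a goal that stays fixed.}
Put a non-anticipating policy on the list. If no correction happens after time $S$, then $M_{S,T}=0$. The total shortfall from then on, against optimal behavior for the final payload, is $O\big(H(K+I_T/n+\ln(S+2))\big)$. This is our replacement for the fifth desideratum.

\medskip\noindent{\bf Graceful degradation.}
Let the intended payload be $u^*$, and let an optimal policy for it be on the list. An attacker falsifies the messages. Put $b_t=\|u_t-u^*\|\le1$, and let $B=\sum_t\E b_t$ be the total size of the attack. Since $\|u_{t+j}-u_t\|^2\le2b_t+2b_{t+j}$, we have $M\le8B/(3H)$. Scoring both the real runs and the shadows by $u^*$ changes the cost by at most $2B$. So (\ref{explicit}) with $S=i=0$ bounds the shortfall in \emph{intended} reward by
\[
15B+512H\,(K+I_T/n+4).
\]
Compare section~\ref{example}, with $u^*$ paying $1-1/H$ for either type of car. An attack that lasts $T\ge2H$ steps has $B=T/H$ and no influence. It costs a non-anticipating agent an amount of order $T=HB$. The new layer removes this factor $H$ from the attacker's leverage.

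\section{Proof of Theorem~\ref{main}}

We first construct a statistical test that any $q$-optimal agent passes when society really is $q$. We then choose $q$ so that the test is passed under every forecast. Finally we extend the result to societies that react to the agent.

\subsection{Blocks}

For the analysis only, \emph{mark} each time independently with probability $1-\gamma$. Neither the agent nor society sees the marks. A \emph{block} starts at a marked time $t$ and ends just before the next mark. Its length $G$ satisfies $\Pr(G>j)=\gamma^j$. In each block we run one shadow, started at time $t$.

Fix a block, and let $u=u_t$ be the payload at its start. Let $V_u(x)\in[0,1]$ be the optimal discounted average reward if $u$ lasted forever, and put
\[
\ell(x,a)=V_u(x)-(1-\gamma)u(x,a)-\gamma\sum_yp(x,a,y)V_u(y)\ \ge0 .
\]
We define four nonnegative sums over the block:
\begin{align*}
L&=\sum_{j<G}\ell(x_{t+j},a_{t+j}), &
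\tilde L&=\sum_{j<G}\ell(\tilde x_{t+j},\tilde a_{t+j}),\\
\Delta&=(1-\gamma)\sum_{j<G}\|u_{t+j}-u\|, &
\Psi&=\sum_{j<G}\alpha(o_{t+j},\tilde x_{t+j},\tilde a_{t+j}).
\end{align*}
The score of the block is
\[
Y=L-\tilde L+(1-\gamma)\sum_{j<G}\Big((u_{t+j}-u)(\tilde x_{t+j},\tilde a_{t+j})-(u_{t+j}-u)(x_{t+j},a_{t+j})\Big).
\]
We use $Y$ because the plain difference in rewards fluctuates with physical noise even when there are no corrections. Note that the definitions of $Y$ and $\Delta$ do not involve $q$.

Let $\F_j$ contain everything up to and including the actions and the mark of step $t+j$. A subscript $\ge j$ denotes the part of a sum from index $j$ onward. On the event $G>j$, telescoping gives, under any society,
\begin{equation}
\E[L_{\ge j}\mid\F_j]=V_u(x_{t+j})-\E\Big[(1-\gamma)\sum_{j\le l<G}u(x_{t+l},a_{t+l})\,\Big|\,\F_j\Big].
\label{idA}
\end{equation}
The same identity holds for $\tilde L$ and the shadow. The two runs start in the same state. Taking $j=0$ therefore shows that, given the past and a mark at $t$,
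\begin{equation}
\E Y=\E D_t\qquad\text{under any society.}
\label{unbiased}
\end{equation}
If society is $q$, telescoping also gives, on $G>j$,
\begin{equation}
\E[\Psi_{\ge j}\mid\F_j]=V^q(o_{t+j},\tilde x_{t+j})-\E\Big[(1-\gamma)\sum_{j\le l<G}u_{t+l}(\tilde x_{t+l},\tilde a_{t+l})\,\Big|\,\F_j\Big].
\label{idB}
\end{equation}
For a $q$-optimal real run, the corresponding identity has zero on the left.

\subsection{A moment inequality}

The next lemma is the classical energy inequality, see \cite{gar73}.

\begin{lemma}
\label{energy}
Let $s_j\ge0$ be $\F_j$-measurable, and let $X=\sum_js_j$. Suppose that $\xi\ge0$ satisfies $\E[X_{\ge j}\mid\F_j]\le\E[\xi\mid\F_j]$ for all $j$. Then $\E X^r\le r\,\E[X^{r-1}\xi]$ for all integers $r\ge1$. In particular:
\begin{itemize}
\item[(a)] If $\xi$ is a constant $b$, then all moments of $X$ are finite, $\E X^2\le2b\,\E X$, and $\E X^r\le\frac12r!\,b^{r-2}\,\E X^2$ for $r\ge2$.
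\item[(b)] If $\E X^2$ is finite, then $\E X^2\le4\,\E\xi^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The case $r=1$ is immediate. For $r\ge2$, put $X_j=s_0+\dots+s_j$ and $X_{-1}=0$. Then
\[
X^r=\sum_j(X_j^r-X_{j-1}^r)\le r\sum_jX_j^{r-1}s_j=r\sum_l(X_l^{r-1}-X_{l-1}^{r-1})\,X_{\ge l}.
\]
The factor in brackets is nonnegative and $\F_l$-measurable. So in expectation we may replace $X_{\ge l}$ by $\xi$, which gives the inequality. Part (a) follows by iteration, and part (b) by Cauchy--Schwarz.
\end{proof}

\subsection{The case where the forecast is true}

The next lemma is the source of the quadratic dependence on the corrections. The rival is arbitrary, and it may respond to a very small correction with a large change of plan. The proof shows that any variance it creates beyond the order $\E\Delta^2$ is paid for by its own expected loss.

\begin{lemma}
\label{block}
Let society be $q$, let the agent be $q$-optimal, and let $0<\eta\le2^{-8}$. For any rival, given everything up to the start of a block,
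\[
\E\exp\big(\eta Y-400\,\eta^2\Delta^2\big)\le1 .
\]
\end{lemma}

\begin{proof}
All expectations are conditional on the information at the start of the block. Put $\psi=\E\Psi$ and $v=\E\Delta^2$. By (\ref{unbiased}) and (\ref{idB}), we have $\E Y=-\psi$.

Put $X=L+\tilde L+2\Delta$, so that $|Y|\le X$. By (\ref{idA}), (\ref{idB}) and $\|u_{t+l}-u\|\le1$, each of $L_{\ge j}$, $\tilde L_{\ge j}$, $\Psi_{\ge j}$ and $\Delta_{\ge j}$ has expectation at most $1$ given $\F_j$. Lemma~\ref{energy}(a) gives
\begin{equation}
\E\Psi^2\le2\psi,\qquad \E\Delta^4\le12v,\qquad \E X^r\le\tfrac12r!\,4^{r-2}\,\E X^2<\infty\quad(r\ge2).
\label{moments}
\end{equation}

Next we bound $\E X^2$. One option open to a planner under $q$ is to follow an optimal policy for $u$. The law of the future payloads does not depend on this choice. So on $G>j$, for every state $x$ with news $e_{t+j}$,
\[
V^q(o_{t+j},x)\ge V_u(x)-\E[\Delta_{\ge j}\mid\F_j].
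\]
Subtracting (\ref{idB}) from (\ref{idA}), for the shadow and for the real run, now gives
\[
\E[\tilde L_{\ge j}\mid\F_j]\le\E[\Psi_{\ge j}+2\Delta_{\ge j}\mid\F_j],\qquad
\E[L_{\ge j}\mid\F_j]\le\E[2\Delta_{\ge j}\mid\F_j].
\]
On $G\le j$ all these tails vanish. So Lemma~\ref{energy}(b) applies to $X$ with $\xi=\Psi+6\Delta$, and
\[
\E X^2\le8\,\E\Psi^2+288v\le16\psi+288v .
\]

Expanding the exponential, and using (\ref{moments}) and $\eta\le2^{-8}$, we get
\[
\E e^{2\eta Y}\le1-2\eta\psi+\frac{2\eta^2\,\E X^2}{1-8\eta}
\le1-2\eta\psi+2.1\,\eta^2(16\psi+288v)\le1+700\,\eta^2v .
\]
Since $e^{-s}\le1-s+s^2/2$ for $s\ge0$, (\ref{moments}) also gives
\[
\E e^{-800\eta^2\Delta^2}\le1-800\,\eta^2v\,(1-4800\,\eta^2)\le1-700\,\eta^2v .
\]
The lemma follows from $e^{\eta Y-400\eta^2\Delta^2}\le\frac12\big(e^{2\eta Y}+e^{-800\eta^2\Delta^2}\big)$.
\end{proof}

\subsection{Choosing the forecast}

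An \emph{audit} consists of a rival $\sigma$, a start time $S$, a rate $0<\eta\le2^{-8}$ and a weight $w>0$. Let $Z_r$ be the product of the factors $\exp(\eta Y-400\eta^2\Delta^2)$ over the first $r$ blocks that start at or after $S$. Put $Z_0=1$ and $Z^*=\sup_rZ_r$. We write $\E_{q,\pi}$ for expectation when a single agent follows $\pi$ and society is $q$.

If $\pi$ is $q$-optimal, then $Z_r$ is a nonnegative supermartingale under $\E_{q,\pi}$, by Lemma~\ref{block}. The maximal inequality $\Pr(Z^*\ge\lambda)\le1/\lambda$ then gives
\begin{equation}
\E_{q,\pi}\sqrt{Z^*}\le1+\int_1^\infty s^{-2}\,ds=2 .
\label{ville}
\end{equation}

For a finite record $o$ and given marks, let $\rho_\pi(\cdot\mid o)$ be the law of the states and actions of one copy and its shadows when $o$ is replayed to them. It is a product of action probabilities and of the transition probabilities (\ref{cond}). It does not involve any society.

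\begin{lemma}
\label{fixed}
For any countable list of audits with total weight at most $1$, there are a forecast $q$ and a $q$-optimal policy $\pi$ such that, for every forecast $q'$,
\[
\sum_{\mathrm{audits}}w\;\E_{q',\pi}\sqrt{Z^*}\le2 .
\]
\end{lemma}

\begin{proof}
The set of forecasts and the set of policies are countable products of finite-dimensional simplices. In the product topology they are compact, convex and metrizable. We use the Kakutani--Fan--Glicksberg theorem \cite{gli52}: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

Let $\mathcal G(q)$ be the set of $q$-optimal policies. It is nonempty and convex. Each $V^q(o,x)$ is continuous in $q$, because it is within $\gamma^l$ of the $l$-step value, which is a continuous function of finitely many coordinates of $q$. So the conditions $\pi(a\mid h_t)\,\alpha(o_t,x_t,a)=0$ are closed, and $\mathcal G$ has a closed graph.

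Let $F_N(q',\pi)$ be the sum in the lemma, restricted to the first $N$ audits and to blocks that lie within steps $0,\dots,N$. Then
\[
F_N(q',\pi)=\sum_{o_N}{\Pr}_{q'}(o_N)\,g_\pi(o_N).
\]
Here $g_\pi(o_N)$ is an expectation over the marks and over $\rho_\pi(\cdot\mid o_N)$. By finite branching, the sum is finite and $g_\pi(o_N)$ is a polynomial in finitely many coordinates of $\pi$.

We maximize $F_N$ over $q'$ by backward induction:
\[
J_\pi(o_N)=g_\pi(o_N),\qquad
J_\pi(o_t^-)=\max_zJ_\pi(o_t^-,z),\qquad
J_\pi(o_t)=\sum_{e'}p_E(e_t,e')\,J_\pi(o_t,e')\ \ (t<N).
\]
Let $\mathcal B_N(\pi)$ be the set of forecasts that use only maximizing messages at every $o_t^-$ with $t\le N$. This set is nonempty and convex, and its members maximize $F_N(\cdot,\pi)$. Since $J_\pi$ is continuous in $\pi$, the graph of $\mathcal B_N$ is closed.

So $(q,\pi)\mapsto\mathcal B_N(\pi)\times\mathcal G(q)$ has a fixed point $(q_N,\pi_N)$. For all $q'$ and all $N'\le N$, (\ref{ville}) gives
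\[
F_{N'}(q',\pi_N)\le F_N(q',\pi_N)\le F_N(q_N,\pi_N)\le2 .
\]
Let $(q,\pi)$ be the limit of a convergent subsequence. Then $\pi\in\mathcal G(q)$, and by continuity $F_{N'}(q',\pi)\le2$ for all $N'$ and $q'$. Monotone convergence in $N'$ completes the proof.
\end{proof}

\subsection{Societies that react to the agent}

\begin{lemma}
\label{react}
Let $\pi$ be as in Lemma~\ref{fixed}. For every audit $(\sigma,S,\eta,w)$ on the list, every $n$, every society and every $T>S$,
\[
\Cost_{S,T}(\sigma)\le H\Big[1200\,\eta M+\frac2\eta\Big(\ln\frac2w+\frac{I_T}n\Big)\Big].
\]
\end{lemma}

\begin{proof}
Give each copy $c$ its own shadows, with the same marks for all copies. Define
\[
\Phi_c=\tfrac12\sum\big(\eta Y-400\,\eta^2\Delta^2\big),
\]
where the sum is over the blocks that start in $[S,T)$. Then $e^{\Phi_c}$ is at most the $\sqrt{Z^*}$ of that copy. Let $\tau$ be the first marked time at or after $T$. The variable $\Phi_c$ depends only on the marks and on the steps before $\tau$. It is integrable, because $|\Phi_c|$ is bounded by a polynomial in $\tau$.

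Fix the marks. Let $o=o_{\tau-1}$, and let $\Xi_c$ list the states and actions of copy $c$ and its shadows before $\tau$. The probability of $(o,\Xi_1,\dots,\Xi_n)$ is the product of the news probabilities, the message probabilities under $\mu$, and $\prod_c\rho_\pi(\Xi_c\mid o)$. The probability of $o$ alone is the product of the news probabilities and the message probabilities under $\bar q$. Dividing, we find
\[
\E\ln\frac{\Pr(\Xi_1,\dots,\Xi_n\mid o)}{\prod_c\rho_\pi(\Xi_c\mid o)}=\sum_{t<\tau}\iota_t .
\]
Since $\Pr(\tau>t)=\min(1,\gamma^{\,t+1-T})$, the average of this over the marks is $I_T$.

Any two distributions $\nu,\nu'$ on a finite set satisfy $\E_\nu f\le\mathrm{KL}(\nu\|\nu')+\ln\E_{\nu'}e^f$, by Jensen's inequality. Apply this given $o$ and the marks, with $f=\sum_c\Phi_c$ and $\nu'=\prod_c\rho_\pi(\cdot\mid o)$. Average over $o$ and the marks, and use Jensen's inequality again:
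\[
\E\sum_c\Phi_c\le I_T+n\,\E\ln\E_{\rho_\pi(\cdot\mid o)}e^{\Phi_1}
\le I_T+n\ln\E_{\bar q,\pi}\sqrt{Z^*}\le I_T+n\ln\frac2w .
\]
The last step is Lemma~\ref{fixed} with $q'=\bar q$.

It remains to evaluate the left side. Each time is marked with probability $1/H$. By (\ref{unbiased}), the expected sum of $Y$ over the blocks, averaged over the copies, is $\Cost_{S,T}(\sigma)/H$. By Cauchy--Schwarz,
\[
\Delta^2\le(1-\gamma)^2\,G\sum_{j<G}\|u_{t+j}-u_t\|^2 .
\]
The marks are independent of the payloads, and $\E\big[G\,\mathbf 1[G>j]\big]=\gamma^j(j+H)$. So the expected sum of $\Delta^2$ over the blocks is at most $3M$. We conclude that
\[
\frac n2\Big(\frac{\eta}{H}\,\Cost_{S,T}(\sigma)-1200\,\eta^2M\Big)\le I_T+n\ln\frac2w ,
\]
which is the claim.
\end{proof}

\subsection{Completing the proof}

For all $k$, $S\ge0$ and $i\ge0$, include an audit with rival $\sigma_k$, start time $S$, rate $2^{-8-i}$ and weight
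\[
w=\frac{e^{-K_k}}{(S+1)(S+2)(i+1)(i+2)} .
\]
These weights sum to at most $1$, so Lemma~\ref{react} gives (\ref{explicit}).

Note that $\Lambda\ge1$. Choose the smallest $i\ge0$ with $4^i\Lambda\ge M$. Then
\[
2^{-i}M\le\sqrt{M\Lambda},\qquad 2^i\le1+2\sqrt{M/\Lambda},\qquad i\le1+\log_4(M+1).
\]
The last inequality implies $\ln(i+2)\le2\ln\ln(M+16)$. So the expression that multiplies $2/\eta$ in (\ref{explicit}) is at most $7\Lambda$. Substituting these bounds proves the theorem. \hfill$\Box$

\section{Lower bounds}
\label{lowersec}

We use a factory that works in $m$ rounds and then stands idle. Let $\gamma\ge1/2$, $b=\lceil H\rceil$ and $0<\delta\le1$. A round starts with $b$ steps without reward. In the last of these, the agent builds a petrol line ($+$) or an electric line ($-$). The line then runs for $b$ steps and wears out. There is no news.

There are two payloads. Each pays $\delta$ per step for one of the lines and nothing for the other. Society starts with the payload for $+$. It sets the favored sign $\xi_i$ for round $i$ just after the line is built, and changes nothing at other times. We take $n=1$, $S=0$ and $T=2bm$. By (\ref{mbound}), $M\le m\delta^2$.

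\begin{theorem}
\label{lower}
Let $1\le k\le m$. In this universe there is a list of $2^k$ rivals for which the following hold.
\begin{itemize}
\item[(a)] For every policy there is a schedule under which the cost against some rival is at least $\delta H\sqrt{mk}/30$.
\item[(b)] For every $0<\beta\le1$ there is a society under which every policy has $I_T\le m\beta^2$, and has cost at least $\delta Hm\beta/12$ against some rival.
\item[(c)] For every deterministic or non-anticipating policy there is a schedule under which the cost against some rival is at least $\delta Hm/12$.
\end{itemize}
\end{theorem}

\begin{proof}
Split the rounds into $k$ groups, each with at least $m/(2k)$ rounds. A rival chooses one sign for each group. The list includes the two rivals that always build the same line.

Let $t_i\ge b-1$ be the time of the decision in round $i$. A shadow makes this decision exactly when it starts at a time $t\le t_i$. Call the decision \emph{right} if it equals $\xi_i$. Then
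\[
\Cost_{0,T}(\sigma)=\delta\sum_ic_i\big(\Pr(\sigma\text{ is right in round }i)-\Pr(\text{the agent is right in round }i)\big),
\]
where, using $\gamma^b\le1/e$,
\[
c_i=\sum_{t=0}^{t_i}(1-\gamma)\sum_{j=1}^b\gamma^{\,t_i-t+j}=H\gamma(1-\gamma^b)(1-\gamma^{\,t_i+1})\ge H/6 .
\]

(a) Draw the signs independently and uniformly. The agent is right with probability $1/2$ in each round. For a group $g$, put $Q_g=\sum_{i\in g}c_i\xi_i$. The cost against the best rival for the drawn schedule has mean $\frac\delta2\sum_g\E|Q_g|$. We have $\E Q_g^4\le3(\E Q_g^2)^2$, so H\"older's inequality gives $\E|Q_g|\ge(\E Q_g^2/3)^{1/2}$. The mean is therefore at least
\[
\frac\delta2\cdot k\cdot\frac H6\sqrt{\frac m{6k}}\ \ge\ \frac{\delta H\sqrt{mk}}{30},
\]
and some schedule reaches the mean.

(b) In each round, let society favor the line that the agent did not build, with probability $(1+\beta)/2$. The influence of that message is at most the divergence of this coin from a fair coin, which is at most $\beta^2$. The other messages are determined by the record. The agent is right with probability $(1-\beta)/2$, while exactly one of the two constant rivals is right. So the average cost against these two rivals is $\frac12\delta\beta\sum_ic_i\ge\delta Hm\beta/12$.

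(c) Both kinds of policy have predictable decisions, since a non-anticipating policy builds the line that is currently favored. So some schedule makes the agent wrong in every round. The calculation in (b) with $\beta=1$ applies.
\end{proof}

Part (a) uses the standard random sign argument from prediction with expert advice. Part (b) holds even for an agent that knows the society. The fact that reactive opponents can force linear regret is familiar from online Markov decision processes \cite{yms09}, and (b) puts a rate on it.

\medskip\noindent{\bf The optimal rate.}
Consider a single agent with $\gamma\ge1/2$, $2^k$ rivals, and the societies with $M\le m$ and $I_T\le I_0$, where $1\le k\le m$ and $0\le I_0\le m$. Use Lemma~\ref{react} with $S=0$, equal weights and the single rate $\eta=2^{-8}\min\big(1,\sqrt{(k+I_0)/m}\big)$. Compare this with Theorem~\ref{lower} for $\delta=1$ and $\beta^2=I_0/m$. In the worst case over universes and lists, the smallest cost that can be guaranteed is
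\[
\Theta\big(H\sqrt{m\,(k+I_0)}\big).
\]
The lower bound covers all policies, and the upper bound is attained by an agent with properties (P1--4). So for a design that must be chosen before the society is known, these safety properties raise the worst-case cost by at most a constant factor.

\medskip\noindent{\bf Infinite against finite cost.}
Let the rounds go on forever. Let the initial payload pay $1$ for the line $+$, and let the payload set in round $i$ pay $1/i$ for the line with sign $(-1)^i$. A non-anticipating agent is wrong in every round. Its lifetime cost against the alternating rival is at least $\frac H6\sum_i1/i=\infty$.

On the other hand, $\|u_{t+j}-u_t\|$ is at most the amount paid by $u_t$, and it is zero unless the next correction falls in $(t,t+j]$. So $M\le1+\sum_i1/i^2<3$. Also $I_T=0$. With the alternating rival on its list, the agent of Theorem~\ref{main} has a lifetime cost of $O(H(K+1))$ against that rival.

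\section{Discussion}

\noindent{\bf Tie-breaking.}
Theorem~\ref{main} concerns one particular way of randomizing among $q$-optimal actions. By Theorem~\ref{lower}(c), some randomization is needed. Properties (P1--4) hold for every way of breaking ties, and (P3) gives no incentive to protect a particular one. As in \cite{hol19}, the tie-breaking rule is part of the definition of the agent.

\medskip\noindent{\bf Limits of indifference.}
The layer shares the known limits of indifference methods. The agent may damage the input terminal, or affect the people, as a side effect of doing something else. Constraint (C1) also excludes people who respond by intervening physically, which can restore an incentive to lobby \cite{hol20}.

\medskip\noindent{\bf The first corrections.}
The guarantee is cumulative, and its constants are large. It says little about an agent that is corrected only once. Theorem~\ref{lower}(a) with $m=1$ shows that a cost of order $H$ is then unavoidable without knowledge of the society.

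\section{Some implications for policy makers}

The results suggest keeping two kinds of command apart. An ordinary correction leaves the agent free to prepare for a later reversal. An emergency stop should be irrevocable, so that (P4) applies.

They also favor issuing corrections to a whole fleet at once. A shared correction can respond only weakly to the random choices of a typical copy. For that reason, close oversight of a large fleet is compatible with a small cost per correction.

\section{Conclusions}

Indifference to corrections does not require an agent to ignore them when it plans. Under (C1) and (C2), one forecast gives exact indifference, utility preservation, and a cost against any listed rival whose leading term is optimal in the worst case, up to an iterated logarithm. The price of a stream of corrections is set by its quadratic variation and by the extent to which it reacts to the agent.

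The main open problem is computational. Lemma~\ref{fixed} gives no efficient way to find the forecast, and for an infinite lifetime we have not shown that the forecast is computable. Another open problem is to obtain a similar guarantee when the agent must also learn the physics.

\end{document}
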